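\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asu}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Optimal Reputation-Based Contracts for Repeated Crowdsensing and a Sharp Threshold in the Cost of Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the repeated crowdsensing game of Dobakhshari, Naghizadeh, Liu, and Gupta. An operator with a concave benefit hires a sensor with a linear effort cost, and can verify his reported effort perfectly at a cost $C$. She commits to nonnegative payments, but not to verification. For two stages and linearly weighted reputations, under a condition on the costs, those authors found that the best contract ignores the past and verifies at every stage.

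We optimize over all history-dependent contracts and their Nash equilibria. For every finite horizon, with a public lottery available at the start of each stage, we obtain an optimal contract from a one-dimensional recursion. We also determine the optimal payoff up to an additive constant, uniformly in the horizon and the discount factor. Let $T$ be the discounted number of stages, $W^*>0$ the first-best surplus per stage, and $\bar S$ the benefit of maximal effort. The optimal payoff is $W^*T-C\ln T+O(1)$ if $C\le\bar S-W^*$, it is $(\bar S-C)T-O(1)$ if $\bar S-W^*<C<\bar S$, and it is zero if $C\ge \bar S$.
\end{abstract}

\section{Introduction}

Operators of networked systems often pay autonomous agents for work that they cannot observe. In crowdsensing, which is our example throughout, a sensor chooses how much effort to spend on a measurement and then tells the operator how accurate it is. Unless his reports are sometimes checked, he will spend nothing and claim high accuracy.

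Checking is expensive, so the operator would like to do it rarely and at random. Two obstacles stand in her way. First, the sensor cannot be fined, so a rare check deters him only if he has much to lose. Second, the operator must be willing to carry out the check when the time comes, even if she expects to find nothing.

Dobakhshari, Naghizadeh, Liu, and Gupta~\cite{source} model this situation as a repeated game in which payments depend on a reputation score. Their Theorems~1 and~2 optimize a three-parameter family of linearly weighted scores over two stages, under a condition on the costs. The best member of the family uses no history and verifies with probability one. They leave open longer horizons, the infinite horizon, and other reputation functions. We address these three questions together.

Our contracts draw on familiar ideas. Deferred pay serves as a bond against misconduct in~\cite{becker,lazear,akerlof}. Selling the output to the agent for a fixed fee is a textbook remedy for moral hazard~\cite{laffont}. Recursions on continuation payoffs go back to~\cite{spear,aps}. Dynamic monitoring by a principal who commits to her monitoring policy is studied in~\cite{chen,varas}. In repeated allocation without money, \cite{dai} obtains logarithmically many committed audits by auditing an agent less often when he has more to lose. Collateral and reputation tiers under a committed audit protocol are analyzed in~\cite{qazi}.

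Closer to our setting are models without commitment to verification. Static versions appear in~\cite{khalil,strausz} and in the recent work~\cite[Sec.~5]{saig}. There, as here, the payments must leave a randomizing principal indifferent about inspecting. Achim and Knoepfle~\cite{achim} study a dynamic model with fines and a persistent state of compliance, and show that the principal's best equilibria use deterministic, periodic inspections. We know of no earlier work that finds the unrestricted optimum in the game of~\cite{source}, or its growth with the horizon.

Our contribution is threefold.
\begin{enumerate}[(i)]
\item For every finite horizon we find an optimal contract among all those with nonnegative payments, allowing public lotteries between stages (Theorem~\ref{thm:exact}). The reputation is a ledger. It is credited with the benefit of each report, debited for each verification, forfeited after a detected lie, and paid out at the end. With two stages it already pays the operator strictly more than the optimum of~\cite{source}.
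\item We determine the optimal payoff up to an additive constant for finite and discounted infinite horizons (Theorem~\ref{thm:rate}). Up to an explicit threshold on $C$, the loss relative to the first best is $C\ln T+O(1)$, where $T$ is the discounted number of stages. Above the threshold it is linear in $T$, and we give the slope. Verifying at every stage loses at least $CT$.
\item If $C$ satisfies an explicit, more restrictive bound, a loss of order $\ln T$ is attainable over any finite horizon without ever charging an honest sensor for verification (Theorem~\ref{thm:neutral}).
\end{enumerate}

Section~\ref{sec:model} describes the game. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Model and preliminaries}\label{sec:model}

An operator (she) and a sensor (he) interact for $N\le\infty$ stages with a common discount factor $\delta\in(0,1]$, where $\delta<1$ if $N=\infty$. Let
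\[
d_k=\delta^{k-1},\qquad A_k=\sum_{j=1}^k d_j,\qquad T=A_N\in[1,\infty),
\]
with $A_0=0$. Stage $k$ proceeds as follows.
\begin{enumerate}[(i)]
\item An independent public lottery, uniform on $[0,1]$, is drawn.
\item The sensor privately chooses an effort $x_k\in[0,\bar x]$ at cost $bx_k$, where $b>0$, and announces a report $\hat x_k\in[0,\bar x]$.
\item The operator publicly verifies ($I_k=1$) at cost $C>0$, or does not ($I_k=0$). The recorded effort is $z_k=x_k$ in the first case and $z_k=\hat x_k$ in the second.
\item The operator pays $P_k$.
\end{enumerate}
The operator receives a benefit $S(x_k)$, but learns about $x_k$ only through reports and verification. The utilities are\footnote{Stage $k$ has weight $\delta^k$ in~\cite{source}. We divide all payoffs by $\delta$.}
\[
U^S=\sum_k d_k(P_k-bx_k),\quad U^P=\sum_k d_k\big(S(x_k)-P_k-CI_k\big).
\]

\begin{asu}\label{asu:S}
$S$ is continuous, nondecreasing, and concave, with $S(0)=0$. The surplus $W(x)=S(x)-bx$ has a positive maximum $W^*$.
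\end{asu}

Let $x^*$ be the smallest maximizer of $W$, and put
\[
c=bx^*,\qquad \bar S=S(\bar x),\qquad C^*=\bar S-W^*.
\]
Then $0<c\le C^*<\bar S$.

\begin{asu}\label{asu:P}
The operator commits to a \emph{contract}, which specifies each $P_k\ge0$ as a measurable function of the public history through stage $k$. She cannot commit to her verification decisions.
\end{asu}

Both assumptions hold throughout. Strategies are measurable and may be randomized. The operator's verification probability is a function of the public history, while the sensor may also use his private history. The design problem is
\[
\mathcal P:\quad \Pi_N=\sup\ \E[U^P],
\]
where the supremum is over all contracts and all of their Nash equilibria with finite expected discounted payments. Participation needs no separate constraint: the sensor secures at least zero by never working, and the zero contract shows that $\Pi_N\ge0$.

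The contracts of~\cite{source} are feasible in $\mathcal P$. For $N=2$ and $b\bar x>\sqrt{C\bar S}$, the optimum found there (Theorems~1 and~2 and Corollary~1 of that paper) gives the operator
\begin{equation}\label{eq:source}
(1+\delta)\Big(W^*-C-\frac{CW^*}{b\bar x}\Big).
\end{equation}

\begin{remark}\label{rem:timing}
We let the operator see the report before deciding whether to verify. In the payoff matrix of~\cite{source} the two moves are simultaneous. All results hold for both timings. For simultaneous moves, omit $\hat x_k$ from the information $\mathcal H_k$ defined below, and let the operator act as she would after the prescribed report.
\end{remark}

\begin{remark}
The lottery is used only to attain the exact optimum in Theorem~\ref{thm:exact}. Theorems~\ref{thm:rate} and~\ref{thm:neutral} hold with or without it. It matters that it is drawn before the effort. A contractible lottery between the effort and the verification would in effect give the operator commitment. She could then approach the first best by verifying with a tiny probability $p$ and paying $c/p$ for verified work; compare~\cite[Thm.~5.1]{saig}.
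\end{remark}

\section{Main Results}\label{sec:main}

\subsection{The ledger reputation function}

Let $N<\infty$. A \emph{ledger contract} with fee $\Pi$ starts from the score $R_0=-\Pi$. At stage $k$, the lottery may replace $R_{k-1}$ by a score $R'_{k-1}$ that takes at most two values and has conditional mean $R_{k-1}$. Otherwise $R'_{k-1}=R_{k-1}$. The pair $(k,R'_{k-1})$ determines a target effort $e_k$ and a recommended verification probability $p_k$, with $p_k=0$ if $e_k=0$. The score then becomes
\begin{equation}\label{eq:ledger}
R_k=R'_{k-1}+d_k\big(S(e_k)-CI_k\mathbf 1\{e_k>0\}\big).
\end{equation}
The sensor is in \emph{good standing} as long as every report and every recorded effort has equaled its target. Nothing is paid before stage $N$. The final payment is $P_N=R_N/d_N$ in good standing, and zero otherwise.

Play is \emph{obedient} if, in good standing, the sensor exerts and reports $e_k$ and the operator verifies with probability $p_k$, while after a loss of standing there is no effort and no verification. Under obedient play, the sensor's value in good standing after stage $k$ is
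\[
U_k(r)=\E\Big[R_N-\sum_{j>k}d_jbe_j\ \Big|\ R_k=r\Big].
\]

\subsection{Nash equilibria}

We first give a sufficient condition for equilibrium in a ledger contract.

\begin{pro}\label{pro:suff}
Suppose that, for every sequence of lottery outcomes and verification decisions, $R_N\ge0$ and
\begin{equation}\label{eq:IC}
p_k\,U_k\big(R'_{k-1}+d_k(S(e_k)-C)\big)\ge d_kbe_k
\end{equation}
whenever $e_k>0$. Then obedient play is a Nash equilibrium, it is sequentially rational, and $\E[U^P]=\Pi$.
\end{pro}
\begin{proof}
After a loss of standing no payment is at stake, so the prescribed play is optimal. In good standing, let $U^1$ and $U^0$ be the values of $U_k$ with and without verification. By \eqref{eq:IC}, obedience gives the sensor
\[
-d_kbe_k+p_kU^1+(1-p_k)U^0\ge(1-p_k)U^0 .
\]
Since $U_N=R_N\ge0$, backward induction shows that all these values are nonnegative. Reporting $e_k$ with another effort gives at most $(1-p_k)U^0$, and any other report gives at most zero. No one-stage deviation is profitable, which suffices in a finite horizon.

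Against an obedient sensor, \eqref{eq:ledger} gives
\[
U^P=\Pi-\sum_k(R'_{k-1}-R_{k-1})-C\sum_kd_kI_k\mathbf 1\{e_k=0\}.
\]
The first sum has mean zero under every strategy of the operator, and the second vanishes under obedience. The same computation applies from any history in good standing.
\end{proof}

We next give conditions that every equilibrium of every contract must meet, for $N\le\infty$. Let $\mathcal H_k$ be the public information when $I_k$ is chosen. Define
\begin{align*}
u_k&=\E\Big[\sum_{j\ge k}d_j(P_j-bx_j)\,\Big|\,\mathcal H_k\Big],\\
r_k&=-\E\Big[\sum_{j\ge k}d_j(S(x_j)-P_j-CI_j)\,\Big|\,\mathcal H_k\Big],
\end{align*}
with $u_{N+1}=r_{N+1}=0$ if $N<\infty$. For a fixed stage $k$, write
\[
m=\E[x_k|\mathcal H_k],\quad s=\E[S(x_k)|\mathcal H_k],\quad p=\E[I_k|\mathcal H_k].
\]
By concavity, $0\le s\le S(m)$. For each $i\in\{0,1\}$ of positive conditional probability, let
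\begin{align*}
u^i&=\E[d_kP_k+u_{k+1}\mid\mathcal H_k,I_k=i],\\
r^i&=\E[d_kP_k+r_{k+1}\mid\mathcal H_k,I_k=i].
\end{align*}
Terms multiplied by a zero probability are read as zero.

\begin{pro}\label{pro:nec}
In every Nash equilibrium with finite expected discounted payments, almost surely,
\begin{align}
&u_k+d_kbm=pu^1+(1-p)u^0,\label{eq:n1}\\
&u_k\ge0,\qquad pu^1\ge d_kbm,\label{eq:n2}\\
&r^i=r_k+d_k(s-Ci),\label{eq:n3}
\end{align}
where \eqref{eq:n3} holds for each $i$ of positive conditional probability.
\end{pro}
\begin{proof}
The proof is in the Appendix.
\end{proof}

Equation \eqref{eq:n3} explains the form of \eqref{eq:ledger}. In any equilibrium, the negative of the operator's continuation payoff evolves, in conditional expectation, like a ledger.

\subsection{Optimal choice of the contract}

Let $N<\infty$. Put $F_{N+1}(r)=r$ for $r\ge0$ and $F_{N+1}(r)=-\infty$ for $r<0$. Given $F_{k+1}$, call an effort $x>0$ \emph{admissible} at $(k,r)$ if $F_{k+1}(r+d_k(S(x)-C))\ge d_kbx$, and in that case set
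\[
p_k(r,x)=\frac{d_kbx}{F_{k+1}\big(r+d_k(S(x)-C)\big)}.
\]
Zero effort is always admissible, with $p_k(r,0)=0$. Define
\begin{equation}\label{eq:G}
G_k(r)=\max_{x\text{ admissible}}\big(1-p_k(r,x)\big)F_{k+1}\big(r+d_kS(x)\big),
\end{equation}
and let $F_k$ be the least concave majorant of $G_k$.

\begin{thm}\label{thm:exact}
Let $N<\infty$, $\delta\in(0,1]$, and $C>0$.
\begin{enumerate}[(i)]
\item $F_k$ and $G_k$ are finite exactly on a half-line $[\rho_k,\infty)$. On it, the maximum in \eqref{eq:G} is attained, and $F_k(r)=\E[G_k(R')]$ for some $R'$ with mean $r$ and at most two values.
\item The optimal payoff is $\Pi_N=-\rho_1$.
\item It is attained by obedient play in the ledger contract that starts at $R_0=\rho_1$, uses the lotteries in (i), takes $e_k$ to be a maximizer in \eqref{eq:G} at $R'_{k-1}$, and sets $p_k=p_k(R'_{k-1},e_k)$. In particular, the sensor is always truthful.
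\end{enumerate}
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

For one stage the recursion gives $\Pi_1=\max\{W^*-C,0\}$. With two stages, history already helps.

\begin{cor}\label{cor:two}
Let $w$ be the positive root of $(w-\delta c)(w+\delta C)=cw$. Then
\[
\Pi_2\ge(1+\delta)(S(x^*)-C)-w>(1+\delta)(W^*-C).
\]
In particular, $\Pi_2$ strictly exceeds \eqref{eq:source}.
\end{cor}
\begin{proof}
The quadratic $(w-\delta c)(w+\delta C)-cw$ is negative at $0$ and at $\delta c$, and positive at $(1+\delta)c$. Hence $\delta c<w<(1+\delta)c$. Let $r=w-\delta(S(x^*)-C)$. The effort $x^*$ is admissible at $(2,r)$, so $F_2(r)\ge(1-\delta c/w)(w+\delta C)=c$. It is therefore admissible at $(1,r-S(x^*)+C)$, which gives $\rho_1\le r-S(x^*)+C$.
\end{proof}

For example, take $S(x)=2\sqrt x$, $b=\bar x=\delta=1$, and $C=1/4$, which satisfy the condition of~\cite{source}. Then \eqref{eq:source} equals $1$, whereas $\Pi_2>1.61$. The first best is $2$.

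\subsubsection{Role of the horizon and the verification cost}

The next result evaluates the optimum in closed form, up to a constant.

\begin{thm}\label{thm:rate}
There is a constant $K$, depending only on $S$, $b$, $\bar x$, and $C$, such that the following hold for all $N\le\infty$ and $\delta\in(0,1]$ with $T<\infty$.
\begin{enumerate}[(i)]
\item If $C\le C^*$, then $\big|\Pi_N-(W^*T-C\ln T)\big|\le K$.
\item If $C^*<C<\bar S$, then $(\bar S-C)T-K\le\Pi_N\le(\bar S-C)T$.
\item If $C\ge\bar S$, then $\Pi_N=0$.
\end{enumerate}
For finite $N$, the lower bounds in (i) and (ii) are achieved by a ledger contract without lotteries, in which the sensor is always truthful and $\E\sum_kd_kI_k\le\ln T+K$.
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

To interpret the theorem, take $\delta=1$. After $k$ stages of unpaid work the sensor has about $kc$ at stake. Verification with probability about $1/k$ then deters him, at a total cost of about $C\ln N$. Part (i) shows that no use of bonuses, lotteries, termination, or tolerated lying saves more than a constant on this amount.

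The threshold comes from the operator's incentives. She must be willing to verify whenever the sensor works. Her payoff is therefore no more than what she would earn by verifying at all such stages, which is at most $\bar S-C$ per stage. Our contract reaches this limit by asking for maximal effort, rather than efficient effort, when repeated verification has kept the ledger low. In particular, if $W^*\le C<\bar S$, a one-stage contract earns nothing, while a long contract earns a profit linear in $T$.

\subsubsection{Role of the charge for verification}

A ledger debits an honest sensor when he is verified. The family in~\cite{source} excludes this, since it gives such a sensor a boost $\gamma\ge0$. When verification is cheap enough, a logarithmic loss is also possible with $\gamma=0$.

Consider the following \emph{reset contract}. Stage $k$ is a reset if $\hat x_k\ne x^*$ or $z_k\ne x^*$. Let $\tau$ be the latest reset, with $\tau=0$ if there has been none. The only payment is $P_N=c(A_N-A_\tau)/d_N$. The pay of a truthful sensor thus does not depend on when he is verified.

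\begin{thm}\label{thm:neutral}
Let $N<\infty$ and $bx^*\ge\sqrt{7CS(x^*)}$. The reset contract has a sequentially rational equilibrium with
\[
\E[U^P]\ge W^*T-\frac{3CS(x^*)}{2bx^*}(1+\ln T).
\]
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

The hypothesis implies $C\le c/7\le C^*$. By Theorem~\ref{thm:rate}(i), the order $\ln T$ cannot be improved.

\section{Conclusion}\label{sec:conclusion}

We solved the finite-horizon contract design problem of~\cite{source} over all history-dependent nonnegative payments with public lotteries between stages. We also found its value up to a constant for finite and discounted infinite horizons. The optimality of instant payments is specific to the weighted family considered there. With deferred payments, the loss from costly verification is $C\ln T+O(1)$ precisely when $C\le\bar S-W^*$.

These results concern the operator's preferred equilibrium. They rely on perfect verification, a common discount factor, and her commitment to a final payment that may be large. Noisy verification and caps on payments remain to be studied, as does the exact optimum when an honest sensor may never be charged for verification.

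\section*{Appendix}

\textit{Proof of Proposition~\ref{pro:nec}}: Equation \eqref{eq:n1} follows from the tower property.

Fix an event $E\in\mathcal H_k$. Once the sensor has drawn his report he knows whether $E$ occurs, so he can deviate on $E$ alone. By exerting no effort from stage $k$ on, he obtains a nonnegative continuation payoff. As $E$ is arbitrary, $u_k\ge0$.

He can also draw $(x_k,\hat x_k)$ as prescribed and send $\hat x_k$, but exert zero effort. If he is not verified, he continues as though he had exerted $x_k$. If he is verified, he never works again. In the first case subsequent play has its equilibrium distribution, and in the second he receives at least zero. Hence $u_k\ge(1-p)u^0$. By \eqref{eq:n1}, this is $pu^1\ge d_kbm$.

Given $\mathcal H_k$, the decision $I_k$ is independent of the sensor's private history, including $x_k$. Choosing $i$ and then following her strategy therefore gives the operator $d_k(s-Ci)-r^i$. The average of these quantities under her strategy is $-r_k$, which proves \eqref{eq:n3} when $p\in\{0,1\}$. If the two quantities differed with positive probability on $\{\epsilon\le p\le1-\epsilon\}$ for some $\epsilon>0$, she would gain by choosing the better action there. So both equal $-r_k$ when $0<p<1$. \hfill$\blacksquare$

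\medskip
\textit{Proof of Theorem~\ref{thm:exact}}: Write $d=d_k$ and $F=F_{k+1}$.

\emph{Step 1: the recursion.} We prove (i) by backward induction, together with the following property: on its domain, $F_k$ is nonnegative, continuous, and concave, and $F_k(r)-r$ is bounded and nondecreasing. The property holds for $F_{N+1}$, with $\rho_{N+1}=0$.

With the convention $0\cdot(-\infty)=0$, consider the problem of maximizing
\begin{equation}\label{eq:prog}
-dbx+pF\big(r+d(S(x)-C)\big)+(1-p)F\big(r+dS(x)\big)
\end{equation}
over $(x,p)\in[0,\bar x]\times[0,1]$, subject to
\begin{equation}\label{eq:con}
pF\big(r+d(S(x)-C)\big)\ge dbx.
\end{equation}
An effort $x$ has a feasible $p$ exactly when it is admissible. Since $F$ is nondecreasing, the smallest feasible $p$, namely $p_k(r,x)$, is best. Substituting it shows that this problem has the value $G_k(r)$.

The feasible triples $(r,x,p)$ with finite objective form the union of two closed sets. The first is given by $x=p=0$ and $r\ge\rho_{k+1}$. The second is given by \eqref{eq:con} and $r+d(S(x)-C)\ge\rho_{k+1}$. The objective is continuous on each, and $(x,p)$ ranges over a compact set. Hence the maximum is attained, and $G_k$ is upper semicontinuous with a closed domain. It is nonnegative there by \eqref{eq:G}.

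Raising $r$ by $t>0$ preserves feasibility and raises \eqref{eq:prog} by at least $t$. So the domain is a half-line $[\rho_k,\infty)$ with $\rho_{k+1}-d\bar S\le\rho_k\le\rho_{k+1}$, and $H(r)=G_k(r)-r$ is nondecreasing on it. Also $H\le d\bar S+\sup_r(F(r)-r)$, so $H$ is bounded.

In one dimension, $F_k(r)-r$ is the supremum of $\E[H(R')]$ over lotteries with mean $r$ on two points $\rho_k\le r'\le r\le r''$. Take a maximizing sequence. If $r''$ stays bounded along a subsequence, upper semicontinuity yields a maximizer. Otherwise the weight on $r''$ tends to zero, the supremum is at most $H(r)$, and the trivial lottery attains it.

The function $F_k(r)-r$ is concave and bounded on a half-line. It is therefore nondecreasing, and continuous in the interior. By Markov's inequality, a lottery with mean $r$ puts mass at most $(r-\rho_k)/t$ above $\rho_k+t$. Thus $\limsup_{r\downarrow\rho_k}(F_k(r)-r)\le H(\rho_k+t)$ for every $t>0$. Letting $t\downarrow0$ and using upper semicontinuity gives continuity at $\rho_k$. This completes the induction.

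\emph{Step 2: no contract does better.} Fix a contract and an equilibrium. We claim that $u_k\le F_k(r_k)$ almost surely. This holds for $k=N+1$. If it holds for $k+1$, then $P_k\ge0$ and Step~1 give $dP_k+u_{k+1}\le F(dP_k+r_{k+1})$. By Jensen's inequality, \eqref{eq:n3}, and $s\le S(m)$,
\[
u^i\le F(r^i)\le F\big(r_k+d(S(m)-Ci)\big)
\]
for each $i$ of positive probability. By \eqref{eq:n2}, the pair $(m,p)$ satisfies \eqref{eq:con} at $r_k$. By \eqref{eq:n1}, its objective value is at least $u_k$. Hence $u_k\le G_k(r_k)\le F_k(r_k)$. In particular $r_1\ge\rho_1$, and $\E[U^P]=-\E[r_1]\le-\rho_1$.

\emph{Step 3: attainment.} The contract in (iii) reaches finitely many scores, so it is measurable. By construction $R_k\ge\rho_{k+1}$ after either verification decision, and so $R_N\ge0$. Backward induction using \eqref{eq:prog} gives $U_k=F_{k+1}$ at every reachable score. Thus \eqref{eq:IC} holds with equality, and Proposition~\ref{pro:suff} gives the payoff $-\rho_1$. \hfill$\blacksquare$

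\medskip
\textit{Proof of Theorem~\ref{thm:rate}}: In Steps 1 and 2, fix any contract and equilibrium, and a finite $M\le N$.

\emph{Step 1: the linear upper bound.} Let $g_0=\max\{\bar S-C,0\}$. We claim that, for $k\le M+1$,
\[
-r_k\le g_0(A_M-A_{k-1})+\bar S(T-A_M).
\]
For $k=M+1$ this holds because payments are nonnegative. Assume it for $k+1$. Since $P_k\ge0$, the bound for $-r_{k+1}$ also bounds $-r^i$. If $p>0$, then \eqref{eq:n3} gives $-r_k\le d_k(\bar S-C)-r^1$. If $p=0$, then \eqref{eq:n2} gives $m=s=0$, and so $-r_k=-r^0$. The claim follows. Taking $M=N$, or letting $M\to\infty$ if $N=\infty$, yields $\Pi_N\le g_0T$. This proves (iii) and the upper bound in (ii).

\emph{Step 2: the logarithmic upper bound.} The surplus lost from stage $k$ on is
\begin{align*}
D_k&=W^*(T-A_{k-1})+r_k-u_k\\
&=\E\Big[\sum_{j\ge k}d_j\big(W^*-W(x_j)+CI_j\big)\,\Big|\,\mathcal H_k\Big]\ge0.
\end{align*}
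We bound it below in terms of the sensor's value $u_k$. Put
\[
\kappa=\frac c2,\quad\eta=W^*-W\Big(\frac{x^*}2\Big),\quad a=\max\Big\{2C,2\bar S,\frac{C\kappa}\eta\Big\}.
\]
Here $\eta>0$ because $x^*$ is the smallest maximizer. For $u\ge0$ define
\[
\Phi_k(u)=\sum_{j=k}^M\frac{C\kappa d_j^2}{u+a+\kappa(A_j-A_{k-1})},\qquad\Phi_{M+1}=0.
\]
These functions are convex and nonincreasing. With $d=d_k$, they satisfy
\begin{align}
\Phi_k(u)&=\frac{C\kappa d^2}{u+a+\kappa d}+\Phi_{k+1}(u+\kappa d),\label{eq:phi1}\\
|\Phi'_j(u)|&\le Cd\int_0^\infty\frac{\mathrm dt}{(u+a+t)^2}=\frac{Cd}{u+a}\le\frac12\label{eq:phi2}
\end{align}
for all $j\ge k$.

We claim that $D_k\ge\Phi_k(u_k)$ almost surely. This holds for $k=M+1$. Assume it for $k+1$, and let
\[
D^i=\E[D_{k+1}\mid\mathcal H_k,I_k=i]=W^*(T-A_k)+r^i-u^i.
\]
Convexity, monotonicity, and $P_k\ge0$ give $D^i\ge\Phi_{k+1}(u^i)$. Using convexity again, with \eqref{eq:n1} and $s\le S(m)$, we obtain
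\begin{equation}\label{eq:D}
D_k\ge d\big(W^*-W(m)\big)+dCp+\Phi_{k+1}(u_k+dbm).
\end{equation}

Suppose that $D_k<\Phi_k(u_k)$ on an event of positive probability, and work on that event. We first show that
\begin{equation}\label{eq:plow}
p\ge\frac{dbm}{u_k+a}.
\end{equation}
If $p=0$, then $m=0$ by \eqref{eq:n2}, and \eqref{eq:plow} holds. If $p>0$, then \eqref{eq:n3} gives
\begin{align*}
u^1+\Phi_{k+1}(u^1)&\le u^1+D^1=u_k+D_k+d(s-C-W^*)\\
&\le u_k+\Phi_{k+1}(u_k)+\bar S.
\end{align*}
The last inequality uses $D_k<\Phi_k(u_k)\le dC+\Phi_{k+1}(u_k)$, where the second bound comes from \eqref{eq:phi1}. By \eqref{eq:phi2}, the function $u+\Phi_{k+1}(u)$ has slope at least $1/2$. Hence $u^1\le u_k+2\bar S\le u_k+a$, and \eqref{eq:plow} follows from \eqref{eq:n2}. There are now two cases.
\begin{itemize}
\item Case I: $bm\ge\kappa$. By \eqref{eq:phi1}, \eqref{eq:phi2}, and \eqref{eq:plow},
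\begin{multline*}
\Phi_k(u_k)-\Phi_{k+1}(u_k+dbm)\\
\le\frac{Cd^2\kappa+Cd^2(bm-\kappa)}{u_k+a}\le dCp.
\end{multline*}
\item Case II: $bm<\kappa$. Then $m<x^*/2$, so concavity gives $W^*-W(m)\ge\eta$. By \eqref{eq:phi1} and monotonicity,
\[
\Phi_k(u_k)-\Phi_{k+1}(u_k+dbm)\le\frac{dC\kappa}a\le d\big(W^*-W(m)\big).
\]
\end{itemize}
In either case \eqref{eq:D} gives $D_k\ge\Phi_k(u_k)$, a contradiction. This proves the claim.

Since $u+\Phi_1(u)$ is increasing and $u_1\ge0$,
\[
W^*T-\E[U^P]=\E[u_1+D_1]\ge\Phi_1(0)=C\sum_{j=1}^M\frac{d_j^2}{\alpha+A_j},
\]
where $\alpha=a/\kappa$. Take $M=N$, or let $M\to\infty$. Using $d_j=1-(1-\delta)A_{j-1}\le1$ and $(1-\delta)T\le1$, we find
\begin{align*}
\sum_j\frac{d_j^2}{\alpha+A_j}&\ge\sum_j\frac{d_j}{\alpha+A_j}-(1-\delta)T\\
&\ge\int_0^T\frac{\mathrm dt}{\alpha+1+t}-1\ge\ln T-\ln(\alpha+1)-1.
\end{align*}
This proves the upper bound in (i).

\emph{Step 3: a contract.} Let $N<\infty$ and $C<\bar S$. Put
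\begin{gather*}
g=\min\{W^*,\bar S-C\},\qquad\varepsilon=W^*-g,\\
Q=Cb\bar x+2\bar S^2,\qquad\lambda=\max\{b\bar x,2\bar S,2Q/c\}.
\end{gather*}
Thus $\varepsilon=0$ in case (i) and $\varepsilon>0$ in case (ii). Use a ledger without lotteries and with fee $gT-L$, where $L$ is chosen in Step~5. Define
\[
y_k=R_k-R_0-gA_k=\sum_{j\le k}d_j\big(S(e_j)-g-CI_j\big)
\]
and $t_k=\lambda+y_k$. The targets and probabilities are
\[
e_k=\begin{cases}\bar x,&y_{k-1}<C,\\x^*,&y_{k-1}\ge C,\end{cases}\qquad p_k=\frac{d_kbe_k}{t_{k-1}}.
\]
The law of $(y_k)$ does not depend on $L$.

Let $\Delta=y_k-y_{k-1}$. If $y_{k-1}<C$, then $\Delta\ge d_k(\bar S-g-C)\ge0$. In all cases $S(e_k)-g\ge c$, so $-d_kC\le\Delta\le d_k\bar S$. Hence $0\le y_k\le\bar ST$ for every sequence of verification decisions, and $0<p_k\le1$.

\emph{Step 4: its cost.} Condition on the history before stage $k$, and write $t=t_{k-1}$. Under obedient play,
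\[
\E[\Delta]\ge d_k\Big(c-\frac{Cb\bar x}t\Big),\quad\Delta^2\le d_k\bar S^2,\quad|\Delta|\le\frac t2.
\]
For $|w|\le1/2$ we have $\ln(1+w)\ge w-w^2$ and $1-(1+w)^{-1}\ge w-2w^2$. Taking $w=\Delta/t$ gives
\begin{align*}
\E[\ln t_k]-\ln t&\ge d_k\Big(\frac ct-\frac Q{t^2}\Big),\\
\frac1t-\E\Big[\frac1{t_k}\Big]&\ge d_k\Big(\frac c{t^2}-\frac Q{t^3}\Big)\ge\frac{d_kc}{2t^2}.
\end{align*}
Let $\sigma=2/(c\lambda)$, so that $Q\sigma\le1$. Summing these inequalities from any reachable state after any stage $k\ge0$, we obtain the conditional bounds
\begin{align}
\E\sum_{j>k}\frac{d_j}{t_{j-1}^2}&\le\sigma,\label{eq:s1}\\
\E\sum_{j>k}\frac{d_jc}{t_{j-1}}&\le\ln\Big(1+\frac{\bar ST}\lambda\Big)+Q\sigma\le\ln T+2.\label{eq:s2}
\end{align}

Let $\ell_j=g-W(e_j)+Cp_j$. If $y_{j-1}<C$, then $g\le\bar S-C$ gives
\[
\ell_j\le b\bar x\le b\bar x(\lambda+C)^2/t_{j-1}^2 .
\]
Otherwise $\ell_j\le Cc/t_{j-1}-\varepsilon$, which for $\varepsilon>0$ is at most $(Cc)^2/(4\varepsilon t_{j-1}^2)$. By \eqref{eq:s1} and \eqref{eq:s2}, from every reachable state $\E\sum_{j>k}d_j\ell_j\le\bar D$, where
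\[
\bar D=b\bar x(\lambda+C)^2\sigma+\begin{cases}C(\ln T+2),&\varepsilon=0,\\(Cc)^2\sigma/(4\varepsilon),&\varepsilon>0.\end{cases}
\]
Similarly, $p_j\le c/t_{j-1}+(\lambda+C)^2/t_{j-1}^2$, so
\[
\E\sum_jd_jI_j\le\ln T+2+(\lambda+C)^2\sigma.
\]

\emph{Step 5: incentives.} Choose $L=\bar D+\lambda+C$. Then $R_N=L+y_N\ge0$. After either verification decision at stage $k$,
\[
U_k(R_k)=L+y_k-\E\sum_{j>k}d_j\ell_j\ge\lambda+C+y_k\ge t_{k-1}.
\]
Thus \eqref{eq:IC} holds, and Proposition~\ref{pro:suff} gives $\Pi_N\ge gT-L$. These are the lower bounds in (i) and (ii) for finite $N$.

Finally, an $M$-stage contract and equilibrium extend to the infinite horizon with no payments, effort, or verification after stage $M$. Hence $\Pi_\infty\ge\Pi_M$. The constants do not depend on $M$, so letting $M\to\infty$ completes the proof. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{thm:neutral}}: Write $s^*=S(x^*)$. Then $s^*C/c^2\le1/7$, and $C\le c/7$ because $s^*\ge c$.

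At stage $k$, let $\tau<k$ be the latest reset. The sensor reports $x^*$. He exerts zero effort with a probability $f_k(\tau)$ specified below, and $x^*$ otherwise. The operator verifies the report $x^*$ with probability $p=d_k/(A_k-A_\tau)$. She verifies no other report, which is optimal because any other report causes a reset regardless.

By backward induction, the sensor's value before stage $k$ is $c(A_{k-1}-A_\tau)$. Indeed, working gives $c(A_k-A_\tau)-cd_k$, and shirking gives $(1-p)c(A_k-A_\tau)$. Both equal the stated value, and no other effort or report gives more.

For the operator, set $J_N(\tau)=-c(A_N-A_\tau)$ for $0\le\tau\le N$. For $0\le\tau<k$ define
\begin{align*}
f_k(\tau)&=\frac{Cd_k}{J_k(k)-J_k(\tau)},\\
J_{k-1}(\tau)&=J_k(\tau)+d_ks^*\big(1-f_k(\tau)\big).
\end{align*}
Suppose that all $f_k(\tau)$ lie in $(0,1)$. Then $J_k(\tau)$ is her value after stage $k$ in state $\tau$. She is indifferent at every stage, since verifying changes her payoff by $f_k(\tau)(J_k(k)-J_k(\tau))-Cd_k=0$. The strategies therefore form a sequentially rational equilibrium.

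It remains to bound $f_k$. For $1\le i\le k$, let
\[
\mu_k(i)=\frac{J_k(i)-J_k(i-1)}{cd_i}.
\]
We show by backward induction that $\mu_k(i)\ge2/3$, starting from $\mu_N(i)=1$. Suppose this holds at all stages $j\ge k$. For such $j$ and $\tau<j$, we have $J_j(j)-J_j(\tau)\ge\frac23c(A_j-A_\tau)$. Since $A_j-A_\tau\ge(j-\tau)d_j$,
\begin{equation}\label{eq:f}
0<f_j(\tau)\le\frac{3Cd_j}{2c(A_j-A_\tau)}\le\frac{3C}{2c(j-\tau)}<1.
\end{equation}
For $1\le i<j$, the definition of $f_j$ gives
\[
f_j(i)-f_j(i-1)=f_j(i)f_j(i-1)\frac{J_j(i)-J_j(i-1)}{Cd_j}.
\]
Substituting in the recursion for $J$ yields
\[
\mu_{j-1}(i)=\mu_j(i)\Big(1-\frac{s^*}Cf_j(i)f_j(i-1)\Big).
\]
By \eqref{eq:f}, for $i<k$,
\[
\mu_{k-1}(i)\ge\prod_{j=k}^N\Big(1-\frac{9/28}{(j-i)(j-i+1)}\Big)\ge1-\frac9{28}>\frac23.
\]
This completes the induction, so \eqref{eq:f} holds at every stage. Finally,
\[
\E[U^P]=J_0(0)=W^*T-s^*\sum_kd_kf_k(0)\ge W^*T-\frac{3Cs^*}{2c}\sum_k\frac{d_k}{A_k},
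\]
and $\sum_kd_k/A_k\le1+\ln T$. \hfill$\blacksquare$

\end{document}
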